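# Double Descent of the Super Learner under Weighted Misclassification Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble classifier can be formed by comparing a convex combination of risk scores with a threshold. Xu et al. (2018) proposed choosing the weights and the threshold together, by minimizing an empirical weighted misclassification risk. They also gave a two-step approximation whose weights come from nonnegative least squares. With four or eight learners the two procedures performed almost identically. We ask which is better when the library is large.

We answer this for a library consisting of one informative score and $K$ noisy copies of it, with $K$ any power of the sample size $n$. Up to logarithmic factors, the excess risk of joint minimization rises as $(K/n)^{2/3}$ until $K=n^{2/5}$. It then *falls* as $1/K$, and levels off at $n^{-2/3}$. The second descent improves polynomially on the known bounds for minimizers of misclassification loss, and begins long before the data can be interpolated. The two-step procedure is polynomially better for libraries smaller than $\sqrt n$, and polynomially worse for larger ones. All rates are proved with matching upper and lower bounds.

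## 1 Introduction

Many diagnostic rules compare a risk score with a cutoff, and the two kinds of error rarely cost the same. When several scores $\Psi_k(X)$ are available for a binary outcome $Y$, the Super Learner (SL) of van der Laan et al. (2007) combines them into $\sum_k\alpha_k\Psi_k(X)$, with nonnegative weights that sum to one. A classification rule then requires both the weights $\alpha$ and a threshold $c$.

Xu et al. (2018) defined $(\alpha,c)$ as a minimizer of the weighted misclassification risk of the out-of-sample library predictions. We call this *joint minimization*. Because the criterion is nonconvex, they also proposed *two-step minimization*, which fits $\alpha$ by nonnegative least squares and finds $c$ by line search. Their oracle inequality has remainder $O(\log n/\sqrt n)$ for a fixed library. It does not compare the procedures, or describe what happens as learners are added.

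Later theory suggests that joint minimization should deteriorate steadily. It is a constrained form of the maximum score estimator (Manski, 1975), which has cube-root asymptotics in fixed dimension (Kim and Pollard, 1990). With $K$ weights, the results of Massart and Nédélec (2006) bound the excess risk by $(K/n)^{2/3}$ up to logarithms. Mukherjee et al. (2021) established the corresponding rate for the maximum score estimator in growing dimension, and showed that it is minimax. Least squares, by contrast, is known to benefit from convex weights: its excess squared error is at most $\min\{K/n,\sqrt{\log K/n}\}$ up to a constant (Tsybakov, 2003; Lecué, 2013). Slawski and Hein (2013) found a similar effect for sign constraints alone. No such benefit is apparent for a thresholded rule, since rescaling weights and threshold together leaves the rule unchanged.

We show that joint minimization can benefit from nonnegative weights more than least squares does. For a library of noisy versions of a common score, its excess risk follows the known rate only up to $K=n^{2/5}$, and then decreases. For $K\ge n^{2/3}$ it has the same order, up to logarithms, as if the best learner were known and only its threshold were estimated. This includes $K\gg n$, where the dimension-based bounds are vacuous.

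Risk that falls again as parameters are added is known as double descent (Belkin et al., 2019; see also Bartlett et al., 2020). Deng et al. (2019) studied it for linear classification, and Chen et al. (2026) for model averaging. In those studies the peak occurs where the model begins to interpolate, at a dimension proportional to $n$. Here it occurs at $n^{2/5}$, and the training risk converges to the Bayes risk throughout.

Section 2 describes the loss and the library. Sections 3 and 4 give the rates for two-step and joint minimization, and Section 5 compares them. Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2 Weighted Misclassification Loss – A Library of Noisy Scores

Fix $\lambda\in(0,1)$ and write $\tau=1-\lambda$. A rule $Q$ with values in $\{0,1\}$ has loss

$$L_\lambda(Y,Q)=\lambda\mathbf 1\{Q=0,Y=1\}+(1-\lambda)\mathbf 1\{Q=1,Y=0\}=\lambda Y-(Y-\tau)Q .$$

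Its risk is $R_\lambda(Q)$, and its empirical risk on $n$ independent observations is $\widehat R_\lambda(Q)$.

Learners built for the same outcome tend to share a signal and differ in their errors. We model this by the library

$$\Psi_0(X)=U,\qquad \Psi_k(X)=U+\varepsilon_k,\quad k=1,\dots,K,$$

where $\varepsilon\sim N(0,\sigma^2I_K)$ is independent of $(U,Y)$ and $\sigma>0$. As in the aggregation literature, the learners are fixed functions. Their cross-validated predictions are therefore $\Psi_k(X_i)$, whatever the number of folds.

**Assumption.** The score $U\in[0,1]$ has a bounded density $f$. For some $c^*\in(0,1)$ and $c_0>0$, the function $\eta(u)=P(Y=1\mid U=u)$ satisfies

$$(\eta(u)-\tau)(u-c^*)\ge c_0(u-c^*)^2\quad\text{for all }u\in[0,1].$$

Both $f$ and $\eta$ are twice continuously differentiable near $c^*$, and $f(c^*)>0$.

For example, $U$ may be the true class probability, with $c^*=1-\lambda$, but calibration is not required. The rule $Q_0=\mathbf 1\{U\ge c^*\}$ is optimal among all functions of the library predictions. We measure a rule by its excess risk $\mathcal E(Q)=R_\lambda(Q)-R_\lambda(Q_0)$.

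Throughout, $K=\lceil n^\kappa\rceil$ for a fixed $\kappa>0$, and $n$ is large. Constants may depend on $\kappa,\lambda,\sigma$ and the law of $(U,Y)$. We write $x\lesssim y$ if $x\le(\log n)^Cy$ for a constant $C$, and $x\approx y$ if $x\lesssim y\lesssim x$.

## 3 Super Learner with Two-Step Minimization for Large Libraries

The two-step rule $\widehat Q_{\rm 2S}$ is obtained as follows.

1. Let $\hat\beta$ minimize $\sum_i\{Y_i-\sum_{k=0}^K\beta_k\Psi_k(X_i)\}^2$ over $\beta\ge0$. If there are several solutions, take the one of least Euclidean norm.
2. Normalize $\hat\beta$ to sum to one. Choose any threshold that minimizes $\widehat R_\lambda$ for these weights.

**Theorem 1.** *With probability tending to one,*

$$\mathcal E(\widehat Q_{\rm 2S})\approx\max\left\{n^{-2/3},\ \min\left(\frac Kn,\ \frac1{\sqrt n}\right)\right\}.$$

The first term is the cost of estimating the threshold. The second is the known rate of convex aggregation. The theorem adds that this rate is attained by the present library, and that reusing the data for the line search costs nothing further. The proof is in Appendix A4.

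## 4 Super Learner with Joint Minimization for Large Libraries

Let $(\hat\alpha,\hat c)$ minimize $\widehat R_\lambda(\mathbf 1\{\sum_{k=0}^K\alpha_k\Psi_k\ge c\})$ over the simplex and over $c\in\mathbb R$. Denote the resulting rule by $\widehat Q_{\rm J}$.

**Theorem 2.** *With probability tending to one, every minimizer satisfies*

$$\mathcal E(\widehat Q_{\rm J})\approx\begin{cases}(K/n)^{2/3},&\kappa\le2/5,\\ 1/K,&2/5\le\kappa\le2/3,\\ n^{-2/3},&\kappa\ge2/3,\end{cases}\tag{1}$$

*and*

$$\widehat R_\lambda(Q_0)-\widehat R_\lambda(\widehat Q_{\rm J})\approx\min\left\{(K/n)^{2/3},\ K^{1/4}n^{-1/2},\ n^{-1/3}\right\}.\tag{2}$$

*If $\kappa>2/5$, then also $\max_{0\le k\le K}\hat\alpha_k\lesssim\max(K^{-1/2},n^{-1/3})$.*

The upper bound for $\kappa\le2/5$ is the known one. The main content is the range $\kappa>2/5$, proved in Appendices A2 and A3.

Between $\kappa=2/5$ and $\kappa=2/3$, adding learners increases the overfitting (2) and decreases the excess risk (1). The usual analysis of empirical risk minimization bounds the excess risk by the centered empirical process at the minimizer. That quantity is at least (2), so this route cannot give (1). The last assertion shows that the procedure does not succeed by finding the best learner, since $\Psi_0$ receives vanishing weight.

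The following heuristic explains the exponents. Weights of Euclidean norm $r$ on the noisy learners have excess risk of order $r^2$. They reclassify about $nr$ observations, among which about $\sqrt{nrK}$ errors can be removed by fitting noise. Balancing this against $nr^2$ gives $r=(K/n)^{1/3}$.

Such weights have total mass about $r\sqrt K$, which reaches one at $K=n^{2/5}$. Beyond that point mass is scarce. A unit of mass fits the most noise when it is spread thinly, and spreading it also averages out the learners' errors on new observations.

The proof makes this scarcity quantitative. Withholding a fraction of the mass has the same effect as thinning the sample (Lemma 4). Thinning the sample reduces the attainable fit at least proportionally, up to a logarithm (Lemma 3).

## 5 Comparison of the Two Procedures

Table 1 collects the results.

**Table 1.** Excess risk, up to logarithmic factors, for $K=\lceil n^\kappa\rceil$.

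| Library size | Two-step | Joint | Better procedure |
|---|---|---|---|
| $0<\kappa\le1/3$ | $n^{-2/3}$ | $(K/n)^{2/3}$ | two-step |
| $1/3\le\kappa\le2/5$ | $K/n$ | $(K/n)^{2/3}$ | two-step |
| $2/5\le\kappa<1/2$ | $K/n$ | $1/K$ | two-step |
| $1/2<\kappa\le2/3$ | $n^{-1/2}$ | $1/K$ | joint |
| $\kappa\ge2/3$ | $n^{-1/2}$ | $n^{-2/3}$ | joint |

For every $\kappa\ne1/2$ the two excess risks differ by a power of $n$. The largest advantage of two-step minimization is a factor $n^{2/9}$, at $\kappa=1/3$. The largest advantage of joint minimization is a factor $n^{1/6}$.

The reversal is not caused by a population bias of squared error loss. In this model, population least squares and population misclassification risk both put all weight on $\Psi_0$. The procedures differ only in how they fit noise.

## 6 Summary and Discussion

We determined the excess risk of both procedures of Xu et al. (2018), up to logarithms, for every polynomial library size in a model of noisy scores. For small libraries the computational shortcut is also the better estimator. For large libraries the exact minimizer is better, and its performance is worst at the intermediate size $n^{2/5}$.

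These are rates for a particular model, so they do not conflict with minimax lower bounds over arbitrary libraries. The proofs use independent Gaussian errors and fixed learners, and we do not treat learners refitted on the same data. Theorem 2 concerns exact minimizers. Whether controlled random search, which Xu et al. used in practice, comes close enough to share the second descent remains open.

## Appendix

### A1. Notation and Cited Results

Put

$$\ell=\log n,\qquad m=\min(K,\lceil n^{2/3}\rceil),\qquad v=n^{1/2}m^{1/4}.$$

Then $m\le Cv$ and $v\le Cn/\sqrt m$. The letters $C$ and $c_1$ denote large and small positive constants that may change between lines. "With high probability" (w.h.p.) means with probability $1-O(n^{-q})$ for every $q$. The norm $\|\cdot\|$ is Euclidean, and $\bar\Phi$ is the standard normal tail.

**Parameters.** Write $a=(\alpha_1,\dots,\alpha_K)$ and $\mu=c-c^*$. Define

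$$\mathcal A=\{a\ge0:\|a\|_1\le1\},\qquad A_r=\{a\in\mathcal A:\|a\|\le r\},\qquad w(B)=E\sup_{a\in B}\langle a,\varepsilon\rangle .$$

Every set $A_r$ used below has $r\le n^{-1/8}$. Note that $w(A_r)\le C\min(r\sqrt K,\sqrt\ell)$.

The rule $(a,\mu)$ has excess risk $E\chi(\mu-\langle a,\varepsilon\rangle)$, where $\chi(x)=\int_{c^*}^{c^*+x}(\eta-\tau)f$. By the Assumption, $\chi(x)$ lies between constant multiples of $\min(x^2,1)$. Hence

$$c_1\min(1,\|a\|^2+\mu^2)\le\mathcal E(a,\mu)\le C\min(1,\|a\|^2+\mu^2).\tag{3}$$

**Poisson samples.** An *intensity* is a pair $g=(g_0,g_1)$ of nonnegative functions on $\mathbb R$ whose suprema and integrals are bounded by a constant. It defines a Poisson process of points $z=(u,y,\varepsilon)$, with mean measure

$$\Lambda_g(dz)=n\,g_y(u)\,du\,N(0,\sigma^2I_K)(d\varepsilon).$$

For this process let

$$H_g(a,\mu)=\sum_i(y_i-\tau)\left[\mathbf 1\{u_i+\langle a,\varepsilon_i\rangle\ge\mu\}-\mathbf 1\{u_i\ge0\}\right].$$

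A point is *reclassified* if its bracket is nonzero, and $M_g(a,\mu)$ is the number of such points. A bar denotes centering at fixed $(a,\mu)$. We write

$$H_g(a)=H_g(a,0),\qquad V(g,B)=E\sup_{a\in B}H_g(a).$$

Two fixed rules disagree on at most $Cn(\|a-a'\|+|\mu-\mu'|)$ points in expectation. Since the $u_i$ have densities, suprema can almost surely be restricted to countable dense sets, so measurability causes no difficulty.

The model corresponds to $g_1^*(u)=(f\eta)(c^*+u)$ and $g_0^*(u)=(f-f\eta)(c^*+u)$. Write $H=H_{g^*}$. Conditionally on having $n$ points, the process is our sample and $H=n\{\widehat R_\lambda(Q_0)-\widehat R_\lambda(Q)\}$. This conditioning event has probability at least $c_1n^{-1/2}$. It therefore suffices to prove Theorem 2 w.h.p. for the Poisson sample.

**A window around the threshold.** Choose $u_0>0$ so small that, on $[-3u_0,3u_0]$, each $g_y^*$ is positive, is twice continuously differentiable, and satisfies $u_0\sup|(g_y^*)'|\le\frac12\inf g_y^*$. Let $I=[-u_0,u_0]$.

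An intensity is *regular* if it vanishes outside $I$ and, on $I$, is bounded below by a positive constant and is $C$-Lipschitz. The *pure-noise* intensity is $e=(1-\tau,\tau)\mathbf 1_I$. It satisfies $EH_e(a)=0$.

Suppose an intensity $h$ vanishes outside $I$ and is $L$-Lipschitz on $I$. Then, for $a\in A_r$ and $B\subset A_r$,

$$|EH_h(a)|\le CLnr^2+1,\qquad V(g+h,B)\ge V(g,B)-CLnr^2-1.\tag{4}$$

For the first inequality, write $EH_h(a)=nE\int_{-\langle a,\varepsilon\rangle}^0(\lambda h_1-\tau h_0)$. The value of the integrand at zero contributes nothing by symmetry, and $|\langle a,\varepsilon\rangle|\le u_0$ w.h.p. For the second, evaluate the sum of two independent processes at a maximizer for $g$. The same argument shows that $V(g+te,B)$ is nondecreasing in $t$.

**Cited results.** Besides standard Gaussian inequalities, we use the following.

**(F1)** *Relative Vapnik–Chervonenkis inequality* (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $(NK)^{Cs}$ traces on any $N$ points. Then w.h.p. every set $S$ in the class satisfies $|\#S-E\#S|\lesssim\sqrt{sE\#S}+s$. This covers bounded Boolean combinations of half-spaces with $O(s)$ nonzero coefficients. For Poisson samples, condition on the sample size.

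**(F2)** *Talagrand (1996, Theorem 1.4).* Let $F=\sup_\phi\sum_i\phi(z_i)$ with $|\phi|\le1$, and let $\nu=E\sup_\phi\sum_i\phi(z_i)^2$. Then $|F-EF|\le C(\sqrt{\nu x}+x)$ with probability at least $1-C\exp(-x)$. The functions need not be centered. The Poisson case is a limit of i.i.d. samples with an added atom at which every $\phi$ vanishes.

**(F3)** *Mecke and perturbation formulas* (Last and Penrose, 2017, Chapters 4 and 19). For a Poisson process $\Pi$ with finite mean measure $\Lambda$,

$$E\sum_{z\in\Pi}\phi(z,\Pi)=\int E\phi(z,\Pi\cup\{z\})\,\Lambda(dz).$$

If the mean measure is $\Lambda+t\Lambda'$ and $|F(\Pi)|\le\#\Pi$, then $\frac d{dt}EF(\Pi)=\int E[F(\Pi\cup\{z\})-F(\Pi)]\,\Lambda'(dz)$.

**(F4)** *Two-sided Chevet inequality* (Vershynin, 2018, Theorem 11.2.4). If $\mathbf E$ is an $N\times K$ matrix of independent $N(0,\sigma^2)$ entries, then

$$E\sup_{\|x\|=1}\Big|\sup_{a\in A_r}\langle x,\mathbf Ea\rangle-w(A_r)\Big|\le Cr\sqrt N .$$

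### A2. Lemmas for Joint Minimization

We locate the minimizer by comparing constrained suprema, each concentrated about its mean. This follows the strategy of Bartlett and Mendelson (2006) and Chatterjee (2014). The comparison of the means, in Lemmas 3 and 4, is the new step.

**Lemma 1.** *For any intensity $g$, the following hold w.h.p.*

*(a) For all $a\in\mathcal A$ and $\mu\in\mathbb R$, with $r=\min(1,\|a\|+|\mu|)$,*

$$|\bar H_g(a,\mu)|+|\bar M_g(a,\mu)|\lesssim\min\{\sqrt{nKr}+K,\ v\}.$$

*(b) For given $r$ and $\gamma\ge r\ell$, every $a\in A_r$ has $|\langle a,\varepsilon_i\rangle|\ge\gamma$ for at most $4w(A_r)^2/\gamma^2$ points.*

*Proof.* (a) The first bound is (F1) with $s=K$.

For the second, suppose first that $a$ has at most $m$ nonzero coordinates. Let $a^{(j)}$ retain its $2^j$ largest coordinates. The others are at most $2^{-j}$, so $\|a^{(j+1)}-a^{(j)}\|\le2^{-j/2}$. By (F1), the centered processes at $(a^{(0)},\mu)$ are $\lesssim\sqrt n$. Their increments from $a^{(j)}$ to $a^{(j+1)}$ are $\lesssim\sqrt{n2^{j/2}}+2^j$. Summing over $2^j\le m$ gives a bound $\lesssim v$.

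If $K>m$, we use Maurey's sampling argument (Pisier, 1981). W.h.p. there are at most $Cn$ points and all $|\varepsilon_{ik}|\le\ell$. Let $\tilde a$ be the average of $m$ independent vectors, each equal to the $k$th unit vector with probability $a_k$, and to zero otherwise. By the inequalities of Markov and Hoeffding, some realization satisfies

$$\|a-\tilde a\|\le2/\sqrt m,\qquad\max_i|\langle a-\tilde a,\varepsilon_i\rangle|\le\ell^2/\sqrt m .$$

The two rules disagree only at points with $|u_i+\langle\tilde a,\varepsilon_i\rangle-\mu|\le\ell^2/\sqrt m$. By (F1) there are $\lesssim n/\sqrt m+m$ such points. The means differ by at most $Cn/\sqrt m$. Both quantities are $\lesssim v$, because here $m=\lceil n^{2/3}\rceil$.

(b) Let $j=\lfloor4w(A_r)^2/\gamma^2\rfloor+1$. If $j$ such points exist, then for suitable signs

$$\sup_{a\in A_r}\Big\langle a,\ j^{-1/2}\sum\pm\varepsilon_i\Big\rangle\ge\gamma\sqrt j\ge w(A_r)+\gamma\sqrt j/2 .$$

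For fixed points and signs, Gaussian concentration bounds the probability by $\exp\{-j\ell^2/(8\sigma^2)\}$. The expected number of choices is at most $(Cn)^j$. ∎

All the sums are bounded by the number of points, so these bounds pass to expectations. We record two consequences. First, (b) with $\gamma=u_0$ gives

$$|V(g,A_r)-V(g\mathbf 1_I,A_r)|\le C\ell .\tag{5}$$

Second, (a) gives a bound for $\nu$ in (F2):

$$E\sup\{M_g(a,\mu):a\in\mathcal A,\ \|a\|+|\mu|\le Cr\}\lesssim nr+v.\tag{6}$$

**Lemma 2.** *Let $B\subset A_r$ be compact and $0<\delta\le1$. Suppose $4\sigma\operatorname{diam}(B)\le\gamma\le u_0/2$ and $n\delta\gamma\ge1$. Then*

$$V(\delta e,B)\ge c_1\min\left\{w(B)\sqrt{n\delta/\gamma},\ n\delta\gamma\right\}-1 .$$

*Proof.* Fix $a_0\in B$ and put $u_i'=u_i+\langle a_0,\varepsilon_i\rangle$. Since $EH_{\delta e}(a_0)=0$, it suffices to bound $E[H_{\delta e}(a^*)-H_{\delta e}(a_0)]$ from below for a suitable random $a^*\in B$.

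Call the points with $|u_i'|\le\gamma$ the *layer*. Complete the layer with independent points having $u\notin I$, at the same constant intensity. Their expected number is at most $2n\gamma P(|\langle a_0,\varepsilon\rangle|>u_0/2)\le1$, and this bounds the cost of including their summands.

The completed layer has $L\sim\text{Poisson}(2n\delta\gamma)$ points. Within it, $u_i'$ is uniform on $[-\gamma,\gamma]$, $y_i$ is Bernoulli$(\tau)$ and $\varepsilon_i$ is Gaussian, all independently.

Put $s_i=2y_i-1$ and $T=L^{-1/2}\sum s_i\varepsilon_i$, summing over the layer. Let $a^*$ maximize $\langle a,T\rangle$ on $B$, with $a^*=a_0$ if $L=0$. Put $Z=\langle a^*-a_0,T\rangle\ge0$. Points outside the layer are independent of $a^*$ and contribute mean zero.

Given $L\ge1$, the vector $T$ is $N(0,\sigma^2I_K)$ and is independent of the pairs $(u_i',y_i)$. Moreover,

$$\langle a^*-a_0,\varepsilon_i\rangle=s_iZ/\sqrt L+\zeta_i .$$

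Here, given $(L,T)$, the variable $\zeta_i$ is centered Gaussian, has standard deviation at most $\gamma/4$, and is independent of $(u_i',y_i)$.

Without the term $s_iZ/\sqrt L$, point $i$ would therefore contribute mean zero. Including that term never lowers its contribution. It raises the contribution by $|y_i-\tau|$ when $u_i'$ lies in an interval of length $Z/\sqrt L$ with endpoint $-\zeta_i$. Since $|\zeta_i|\le\gamma/2$ with conditional probability at least $3/4$,

$$V(\delta e,B)\ge c_1E\min(Z\sqrt L/\gamma,\ L)-1 .$$

Considering two-point subsets of $B$ shows that

$$\sigma\operatorname{diam}(B)\le\sqrt{2\pi}\,w(B).\tag{7}$$

Given $L\ge1$, the variable $Z$ has mean $w(B)$. By the Gaussian Poincaré inequality and (7), its variance is at most $2\pi w(B)^2$. The Paley–Zygmund inequality now gives $P(Z\ge w(B)/2,\ L\ge n\delta\gamma)\ge c_1$. ∎

Lemma 2 shows how much noise can be fitted. For a small constant $t_0$, define

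$$(r_0,\Gamma)=\begin{cases}\big(t_0(K/n)^{1/3},\ n^{1/3}K^{2/3}\big),&\kappa\le2/5,\\ \big(K^{-1/2},\ v\big),&\kappa>2/5.\end{cases}$$

We claim that every regular $g$ satisfies

$$V(g,A_{r_0})\ge c_1\Gamma.\tag{8}$$

Since $r_0\le K^{-1/2}$, we have $w(A_{r_0})=r_0E\|\varepsilon_+\|\ge c_1r_0\sqrt K$. Write $g=\delta e+h$ with a constant $\delta>0$ and $h\ge0$, and apply (4) and Lemma 2.

- If $\kappa\le2/5$, take $\gamma=8\sigma r_0$. The bound is $(c_1\sqrt{t_0}-Ct_0^2)\Gamma-2$, and we fix $t_0$ small.
- If $\kappa>2/5$, take $\gamma=8\sigma/\sqrt m$. The bound is $c_1v-Cn/K-2$, and $n/K=o(v)$.

In the rest of A2, $\kappa>2/5$. A radius $\rho$ is *admissible* if $\rho\ge K^{-1/2}$ and $n\rho^2\le v/\ell^2$.

**Lemma 3.** *For regular $g$, admissible $\rho$ and $0\le t\le1$,*

$$c_1tv/\ell-C\ \le\ V(g+te,A_\rho)-V(g,A_\rho)\ \lesssim\ tv .$$

*Proof.* Let $\phi_z(a)$ be the summand of $H_g(a)$ at a point $z$. Fix a measurable rule for selecting a maximizer on $A_\rho$. Let $\hat a$ be the selected maximizer, and let $\hat a_z$ be the one selected after adding $z$. Put $D_z=\phi_z(\hat a_z)-\phi_z(\hat a)$. Optimality of both gives

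$$0\le H_g(\hat a)-H_g(\hat a_z)\le D_z\le1.\tag{9}$$

The Mecke formula gives $E\bar H_g(\hat a)=\int ED_z\,\Lambda_g(dz)$. This is the Poisson form of the identity between overfitting and instability (Bousquet and Elisseeff, 2002). By (8), (4) and Lemma 1,

$$c_1v\le\int ED_z\,\Lambda_g(dz)\lesssim v.\tag{10}$$

These statements hold uniformly with $g+te$ in place of $g$.

*Upper bound.* Adding $z$ raises the maximum by at most $\phi_z(\hat a)+D_z$. The first term integrates to zero against $\Lambda_e$. Also $D_z\ge0$ and $e\le Cg$. By (F3) and (10), the derivative of $V(g+te,A_\rho)$ in $t$ is $\lesssim v$.

*Lower bound.* Consider the near-maximizers

$$B=\{a\in A_\rho:H_g(a)\ge H_g(\hat a)-1\}.$$

By (9), $B$ contains $\hat a$ and every $\hat a_z$. Thus $D_z=0$ unless $-u$ lies between $\inf_B\langle a,\varepsilon\rangle$ and $\sup_B\langle a,\varepsilon\rangle$. Averaged over $\varepsilon$, this interval has length $2w(B)$. Since also $u\in I$, (10) implies

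$$E\min\{w(B),w_0\}\ge c_1v/n,\qquad w_0=u_0/22 .$$

Split the range of $w(B)$ into $O(\ell)$ dyadic scales. This gives a deterministic $W\in[c_1v/n,\,w_0]$ with

$$p:=P(w(B)\ge W)\ge c_1v/(nW\ell).$$

When $w(B)\ge W$, there is a finite $B'\subset B$ with $W/2\le w(B')\le w_0$. Indeed, adding the points of a dense sequence one at a time raises the width by at most $2\sigma\rho=o(1)$ per step.

Add an independent process of intensity $\delta e$, where $\delta=C_0/(nW)$. Apply Lemma 2 to $B'$ with $\gamma=11w(B')$, which (7) permits. For a large constant $C_0$, the new process has expected maximum at least $2$ on $B'$. Passing from $\hat a$ to a member of $B'$ loses at most $1$ on the old process. When $w(B)<W$, keeping $\hat a$ loses nothing in expectation. Therefore

$$V(g+\delta e,A_\rho)-V(g,A_\rho)\ge p\ge c_1\delta v/\ell .$$

Repeat the argument starting from $g+\delta e$. Every step has length between $C_0/(nw_0)$ and $C/v$. Finitely many steps thus cover $[0,t]$ except for a length of at most $C/v$. Monotonicity in $t$ completes the proof. ∎

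The next lemma gives the cost of withholding mass.

**Lemma 4.** *Let $\rho$ be admissible, $\theta\in[0,1]$, $|\mu|\le n^{-1/8}$ and $0\le d\le1/n$. Let $b$ be supported on a set $J$ of coordinates, with $\|b\|\le\min(\theta,n^{-1/8})$. For the process with intensity $g^*$, put*

$$u_i'=u_i+\langle b,\varepsilon_i\rangle-\mu+(2y_i-1)d,$$

$$S=\sup_a\sum_i(y_i-\tau)\left[\mathbf 1\{u_i'+\langle a,\varepsilon_i\rangle\ge0\}-\mathbf 1\{u_i'\ge0\}\right],$$

*where $a$ ranges over the members of $(1-\theta/2)A_\rho$ that vanish on $J$. Then*

$$ES\le V(g^*,A_\rho)-c_1\theta v/\ell+\ell^C(|\mu|v+1).$$

*Proof.* Put $t=1-\theta/2$ and $\mu'=|\mu|+1/n$. Replace $u_i$ by $u_i'/t$, and then replace the coordinates of $\varepsilon_i$ in $J$ by fresh Gaussians. The result is a Poisson process with intensity

$$\tilde g_y(x)=t\,E\,g_y^*\big(tx+\mu-(2y-1)d-\langle b,\varepsilon\rangle\big).$$

Hence $ES\le V(\tilde g,A_\rho)$.

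Split $g_y^*$ into a compactly supported $C^2$ function and a bounded remainder that vanishes on $[-2u_0,2u_0]$. Apply Taylor's theorem to the first part and the Gaussian tail bound to the second. Uniformly on $I$,

$$\tilde g_y(x)=tg_y^*(tx)+O(\mu'+\|b\|^2),\qquad \tilde g_y'(x)=(g_y^*)'(x)+O(\theta+\mu').$$

In particular, $\tilde g\mathbf 1_I$ is regular. By the choice of $u_0$,

$$g_y^*(x)-tg_y^*(tx)\ge(1-t)\{g_y^*(x)-u_0\sup_I|(g_y^*)'|\}\ge c_1\theta .$$

Also $\|b\|^2\le n^{-1/8}\theta$. We can therefore write

$$g^*\mathbf 1_I+C\mu'e=\tilde g\mathbf 1_I+c_1\theta e+h,$$

where $h\ge0$ is $C(\theta+\mu')$-Lipschitz on $I$.

Apply in turn the upper bound of Lemma 3, then (4), then the lower bound of Lemma 3:

$$\begin{aligned}V(g^*\mathbf 1_I,A_\rho)+\ell^C\mu'v&\ge V(\tilde g\mathbf 1_I+c_1\theta e,A_\rho)-C(\theta+\mu')n\rho^2-1\\&\ge V(\tilde g\mathbf 1_I,A_\rho)+c_1\theta v/\ell-C(\theta+\mu')n\rho^2-C.\end{aligned}$$

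Finally use $n\rho^2\le v/\ell^2$ and (5). ∎

For a maximizer $(\hat a,\hat\mu)$ of $H$ over $\mathcal A\times\mathbb R$, write $\hat r=\max(\|\hat a\|,|\hat\mu|)$ and $\hat\alpha_0=1-\|\hat a\|_1$. Let $\hat b_s$ retain the $s$ largest coordinates of $\hat a$. Then $\|\hat a-\hat b_s\|^2\le1/s$.

**Lemma 5.** *Let $\rho$ be admissible and $\max(\rho,m^{-1/2})\le r\le n^{-1/7}$. W.h.p., for every maximizer with $\hat r\le r$, and every $s\in\{1,\dots,m\}$ with $\|\hat a-\hat b_s\|\le\rho/2$,*

$$n(\|\hat b_s\|^2+\hat\mu^2)+v(\hat\alpha_0+\|\hat b_s\|_1)\lesssim\sqrt{nrs}.$$

*Proof.* Let $J$ be the set of the $s$ retained coordinates. Round $\hat b_s$, $\hat\mu$ and $\hat\alpha_0+\|\hat b_s\|_1$ towards zero to multiples of $n^{-3}$. Call the results $b$, $\mu$ and $\theta$. Then $\|b\|_1\le\theta$, and there are at most $n^{Cs}$ possible values of $(J,b,\mu,\theta)$.

For each such value define $u_i'$ as in Lemma 4, with $d=1/n$. Put

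$$F=\sup_a\sum_i(y_i-\tau)\left[\mathbf 1\{u_i'+\langle a,\varepsilon_i\rangle\ge0\}-\mathbf 1\{u_i\ge0\}\right],$$

where $a\ge0$ vanishes on $J$, $\|a\|_1\le1-\theta$ and $\|a\|\le\rho/2$.

The vector $\hat a-\hat b_s$ is feasible here. W.h.p. rounding changes every score by less than $1/n$, and the shift $d$ favors the observed label. Hence $H(\hat a,\hat\mu)\le F$ at the rounded value.

For a fixed value, the sum at $a=0$ has mean at most $-n\mathcal E(b,\mu)+C$. The feasible set lies in $(1-\theta/2)A_\rho$. Lemma 4 therefore gives

$$EF\le V(g^*,A_\rho)-n\mathcal E(b,\mu)-c_1\theta v/\ell+\ell^C(|\mu|v+1).$$

A summand of $F$ is nonzero only at points reclassified by one of the rules $(b+a,\mu\pm1/n)$. By (6), $\nu\lesssim nr+v\lesssim nr$. Apply (F2) with $x=s\ell^2$, take a union bound, and use $s\le m\le Cnr$. W.h.p., for all $s$ and all rounded values,

$$F\le EF+\ell^C\sqrt{nrs}.$$

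In the other direction, (F2) gives w.h.p.

$$H(\hat a,\hat\mu)\ge\sup_{A_\rho}H(a)\ge V(g^*,A_\rho)-\ell^C\sqrt{nr}.$$

Combining these bounds with (3),

$$c_1n(\|b\|^2+\mu^2)+c_1\theta v/\ell\le\ell^C(\sqrt{nrs}+|\mu|v).$$

Finally, $\ell^C|\mu|v\le c_1n\mu^2/2+C\ell^{2C}v^2/n$, and $v^2/n=\sqrt m\le C\sqrt{nr}$. Undoing the rounding costs $O(1)$. ∎

### A3. Proof of Theorem 2

All statements below hold w.h.p., simultaneously for all maximizers. By (8), (5), (6) and (F2),

$$c_1\Gamma\le H(\hat a,\hat\mu)=\bar H(\hat a,\hat\mu)-n\mathcal E(\hat a,\hat\mu),\tag{11}$$

because $\sqrt{nr_0+v}$ is polynomially smaller than $\Gamma$. By (3), proving (1) amounts to finding the order of $\hat r$.

**Upper bound for $\kappa\le2/5$.** Lemma 1(a) and (11) give $n\min(1,\hat r)^2\lesssim\sqrt{nK\min(1,\hat r)}+K$. Hence $\hat r\lesssim(K/n)^{1/3}$.

Substituting this in Lemma 1(a) gives $\bar H(\hat a,\hat\mu)\lesssim\Gamma$. For $\kappa>2/5$ the same inequality follows directly from Lemma 1(a). Together with (11), this proves (2) for all $\kappa$.

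**Upper bound for $\kappa>2/5$.** By (11), $\hat r\lesssim\sqrt{v/n}\lesssim n^{-1/6}$. We improve this twice, using Lemma 5 simultaneously for the $O(\ell)$ dyadic values of $r$.

First take $s=\lceil n^{2/5}\rceil$ and $\rho=2n^{-1/5}$. This radius is admissible, because $v$ is polynomially larger than $n^{3/5}$. Let $r$ be the least dyadic number that is at least $\max(\hat r,\rho)$. Lemma 5 gives

$$r^2\lesssim n^{-2/5}+\sqrt{rs/n},$$

and hence $\hat r\lesssim n^{-1/5}$.

Next let $\rho=r$ be the least dyadic number that is at least $2\max(\hat r,m^{-1/2})$. It is admissible by the previous step, and Lemma 5 now applies to every $s\le m$. The $s$th largest coordinate of $\hat a$ is therefore at most

$$\|\hat b_s\|_1/s\lesssim v^{-1}\sqrt{nr/s}.$$

Sum the squares over $s\le m$. The remaining coordinates contribute at most $1/m$. The case $s=1$ also gives $\hat\mu^2\lesssim\sqrt{r/n}$. Since $n/v^2=m^{-1/2}$,

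$$r^2\lesssim\frac r{\sqrt m}+\frac1m+\sqrt{\frac rn}.$$

Hence $r\lesssim m^{-1/2}+n^{-1/3}\lesssim m^{-1/2}$, which is the upper bound in (1).

Taking $s=1$ again gives $\hat\alpha_0+\max_k\hat a_k\lesssim\sqrt{nr}/v\lesssim m^{-1/2}$. This is the last assertion of the theorem.

**Lower bound for $\kappa<2/3$.** Here $\Gamma$ is polynomially larger than $K$. By (11) and Lemma 1(a), $\hat r\gtrsim\Gamma^2/(nK)$. This equals $(K/n)^{1/3}$ for $\kappa\le2/5$, and $K^{-1/2}$ otherwise.

**Lower bound for $\kappa=2/3$.** Suppose $\hat r\le r:=n^{-1/3}\ell^{-3}$, and put $\gamma=r\ell$. A reclassified point has $|u_i|\le2\gamma$ or $|\langle\hat a,\varepsilon_i\rangle|\ge\gamma$. By Lemma 1(b), the number of such points is at most

$$Cn\gamma+Cr^2K/\gamma^2\le Cv/\ell^2 .$$

This contradicts (11).

**Lower bound for $\kappa>2/3$.** Again suppose $\hat r\le r:=n^{-1/3}\ell^{-3}$. We show that slightly more concentrated weights achieve nearly the same fit with less mass. Put

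$$\rho=r\ell,\qquad\gamma=n^{-1/3}\ell^2,\qquad t=1-1/(2\ell).$$

The radius $\rho$ is admissible.

Define $x<x'$ by $K\bar\Phi(x)=r^{-2}$ and $K\bar\Phi(x')=2\rho^{-2}$. Both are of order $\sqrt\ell$. The normal hazard rate is at most $C\sqrt\ell$ between them, so $x'-x\ge c_1(\log\ell)/\sqrt\ell$.

For $a\in A_r$ we have $\langle a,\varepsilon\rangle\le\sigma x+r\|(\varepsilon-\sigma x)_+\|$. Also $E\|(\varepsilon-\sigma x)_+\|^2\le2\sigma^2/(rx)^2$. Thus $w(A_r)\le\sigma(x+\sqrt2/x)$.

W.h.p. at least $\rho^{-2}$ coordinates of $\varepsilon$ exceed $\sigma x'$. Equal weights on them show that $w(A_\rho)\ge\sigma x'-1/n$. Consequently,

$$t\,w(A_\rho)-w(A_r)\ge c_1(\log\ell)/\sqrt\ell.\tag{12}$$

Let $\mathbf E$ have as rows the $\varepsilon_i$ with $|u_i|\le2\gamma$. It has $N\le Cn^{2/3}\ell^2$ rows, so $\rho\sqrt N\le C/\ell$. By (F4) and Gaussian concentration, the support functions of $\mathbf EA_r$ and $\mathbf EA_\rho$ on the unit sphere are within $C/\ell$ of $w(A_r)$ and $w(A_\rho)$. Also $\|\hat\mu\mathbf 1\|\le C/\ell$.

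By (12) and convex separation,

$$\mathbf E\hat a-\hat\mu\mathbf 1=\mathbf Ea'\quad\text{for some }a'\in tA_\rho .$$

The rules $(\hat a,\hat\mu)$ and $(a',0)$ thus agree at every point with $|u_i|\le2\gamma$. By Lemma 1(b), each reclassifies at most $C\ell/\gamma^2\le Cv/\ell^3$ other points.

Now apply Lemma 4 with $\theta=1/\ell$, $J=\emptyset$, $b=0$ and $\mu=d=0$. Together with (F2) and (6), it gives

$$H(\hat a,\hat\mu)\le\sup_{tA_\rho}H+\frac{Cv}{\ell^3}\le\sup_{A_\rho}H-\frac{c_1v}{\ell^2}+\frac{Cv}{\ell^3}+\ell^C\sqrt v<\sup_{A_\rho}H .$$

This contradicts optimality. ∎

### A4. Proof of Theorem 1

Here the sample size is $n$, and statements hold with probability tending to one. Let $\mathbf U,\mathbf Y\in\mathbb R^n$ and $\mathbf E\in\mathbb R^{n\times K}$ hold the data. Put

$$\psi=\min(K/n,n^{-1/2}),\qquad\hat\beta_+=\sum_{k=0}^K\hat\beta_k,\qquad\hat b=(\hat\beta_1,\dots,\hat\beta_K).$$

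The fitted vector is $\hat\beta_+\mathbf U+\mathbf E\hat b$, and the normalized weights on the noisy learners are $\hat a=\hat b/\hat\beta_+$.

**Upper bound for the weights.** Let $\beta^*=E(UY)/E(U^2)>0$ and $\Delta=(\hat\beta_+-\beta^*,\hat b)$. All empirical second moments of $(U,Y,\varepsilon)$ are within $\ell/\sqrt n$ of their means. Comparison with the feasible fit $\beta^*\mathbf U$ gives

$$\|\Delta\|^2\lesssim n^{-1/2}(\|\Delta\|_1+\|\Delta\|_1^2).$$

Nonnegativity implies $\|\hat b\|_1\le\hat\beta_+$, so $\|\Delta\|_1\le\beta^*+2\|\Delta\|$. It follows that $\|\Delta\|\to0$ and $\|\Delta\|_1\le C$. Using also $\|\Delta\|_1\le\sqrt{K+1}\,\|\Delta\|$, we obtain $\|\Delta\|^2\lesssim n^{-1/2}\|\Delta\|_1\lesssim\psi$. Hence

$$\|\hat a\|^2+n^{-1}\left(\|\mathbf E\hat a\|^2+|\mathbf U^\top\mathbf E\hat a|+|\mathbf Y^\top\mathbf E\hat a|\right)\lesssim\psi.\tag{13}$$

**Lower bound for the weights.** Put $\xi=\mathbf E^\top(\mathbf Y-\hat\beta_+\mathbf U)/n$. Then $\hat b$ maximizes $2\langle\xi,b\rangle-\|\mathbf Eb\|^2/n$ subject to $b\ge0$ and $\|b\|_1\le\hat\beta_+$.

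For $t\ge0$ and $L\ge2\sigma^2$, let $z=(\xi-t)_+$ and $b'=z/L$. Suppose that:

- $b'$ is feasible;
- $t\|b'\|_1=t\hat\beta_+$;
- $b'$ has at most $3\sqrt n\,\ell^2$ nonzero coordinates.

The Gaussian singular value bound and a union bound over supports give $\|\mathbf Eb'\|^2/n\le2\sigma^2\|b'\|^2$. Optimality of $\hat b$ then yields

$$2t\hat\beta_++2\|z\|\|\hat b\|\ge2\langle\xi,\hat b\rangle\ge2t\hat\beta_++\|z\|^2/L .$$

Thus $\|\hat b\|\ge\|b'\|/2$.

To choose $t$ and $L$, put $\varsigma=\sigma\|\mathbf Y-\hat\beta_+\mathbf U\|/n$, which is of order $n^{-1/2}$. Given $(\mathbf U,\mathbf Y)$, the $K$ rows of $\mathbf E^\top(\mathbf U,\mathbf Y)$ are i.i.d. Gaussian in $\mathbb R^2$. By (F1) for half-planes, uniformly in $x$,

$$\left|\#\{k:\xi_k>x\varsigma\}-K\bar\Phi(x)\right|\lesssim\sqrt{K\bar\Phi(x)}+1 .$$

If $\kappa\le1/2$, take $t=0$ and $L=\ell^2$. Then $\|z\|_1\le CK\ell/\sqrt n\le C\ell$, so the three conditions hold. Also $\|z\|^2\ge c_1K/n$.

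If $\kappa>1/2$, define $x_1<x_2$ by $K\bar\Phi(x_1)=2\sqrt n\,\ell^2$ and $K\bar\Phi(x_2)=\sqrt n\,\ell^2$. Then $x_2-x_1\ge c_1/\sqrt\ell$. With $t=x_1\varsigma$ we have $\|z\|_1\ge c_1\ell^{3/2}$. The choice $L=\|z\|_1/\hat\beta_+$ satisfies the three conditions, and $\|b'\|^2\ge\hat\beta_+^2/(3\sqrt n\,\ell^2)$.

In both cases, $\|\hat a\|^2\approx\psi$.

**The threshold.** Given $(\mathbf U,\mathbf Y)$, the law of $\mathbf E$ is invariant under orthogonal maps of $\mathbb R^n$ that fix $\mathbf U$ and $\mathbf Y$. These maps leave $\hat a$ unchanged. The component of $\mathbf E\hat a$ orthogonal to $\mathbf U$ and $\mathbf Y$ therefore has a uniformly distributed direction.

On an enlarged probability space we can thus write

$$\mathbf E\hat a=p\mathbf U+q\mathbf Y+\omega\mathbf G,$$

where $\mathbf G\sim N(0,I_n)$ is independent of $(\mathbf U,\mathbf Y)$, and $p$, $q$ and $\omega\ge0$ are random scalars. The second moment matrix of $(U,Y)$ is nonsingular. Hence (13) gives $\omega^2\lesssim\psi$ and $|p|+|q|\lesssim\psi+\omega/\sqrt n\lesssim\psi$.

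On the sample, the rules $(\hat a,\mu)$ are therefore half-spaces in the three variables $(U_i,Y_i,G_i)$, and (F1) applies with $s=1$. For fixed $(p,q,\omega,\mu)$, the corresponding sum $H$ has mean

$$-nE\chi(\mu-\omega G_1)+O\big(n(|p|+|q|)\big).$$

For $|\mu|\le u_0$, smoothness gives $E\chi(\mu-\omega G_1)=\chi(\mu)+O(\omega^2)$. Put $\Xi=n\psi+\sqrt n\,\psi^{1/4}$. Uniformly in $\mu$,

$$H(\hat a,\mu)\le-c_1n\min(1,\mu^2)+\ell^C\left(\sqrt{n\min(1,|\mu|)}+\Xi\right),\tag{14}$$

and, for $|\mu|\le u_0$,

$$H(\hat a,\mu)\ge H(0,\mu)-\ell^C\,\Xi.\tag{15}$$

Compare the selected $\hat\mu$ with $\mu=0$. Since $\Xi\le C(n\psi+n^{1/3})$, (14) and (15) give $\hat\mu^2\lesssim\psi+n^{-2/3}$. By (3), this proves the upper bound of Theorem 1. For $\kappa\ge1/3$, the lower bound follows from $\|\hat a\|^2\approx\psi$.

If $\kappa<1/3$, then $\Xi$ is polynomially smaller than $n^{1/3}$. By the central limit theorem, the finite-dimensional distributions of $t\mapsto n^{-1/3}H(0,n^{-1/3}t)$, $t\ge0$, converge to those of a nondegenerate Brownian motion minus a parabola. That process has an almost surely positive supremum. Hence $\sup_{|\mu|\le u_0}H(0,\mu)\ge n^{1/3}/\ell$ with probability tending to one.

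By (14) and (15), $\sqrt{n|\hat\mu|}\gtrsim n^{1/3}$. Thus $\hat\mu^2\gtrsim n^{-2/3}$, and (3) completes the proof. ∎
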